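\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Learning from a heavy-tailed past: consistency of the expected signature regression for mixing time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected signature approach of Levin, Lyons and Ni forecasts a time series by linear regression on the signature of its recent past. For the ARCH and GARCH models that it was meant to include, the higher signature levels are typically not integrable, and the population regression does not exist. We prove that the method learns all the same. For a stationary $\beta$-mixing series with bounded conditional densities, ordinary least squares on the unnormalised signature of a window, truncated at a suitably growing level, converges in probability to the conditional mean of any square integrable function of finitely many future values. No tail condition on the series and no mixing rate are needed. A hold-out rule, which chooses the window, the level and a clipping threshold, recovers the conditional mean given the whole past. Under fast mixing and a weighted moment condition the response may be non-integrable. This covers every level of the future signature of standard GARCH processes.

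The level has to be large. Take $N$ observations, a window of length $p$ whose density has order $(1+|x|)^{-p-\alpha}$, a square integrable response and fast mixing. Truncation at level $N^\theta$ is then consistent for $1/(p+\alpha)<\theta<1/p$, whereas for $0<\theta<1/(p+\alpha)$ the fit collapses to a polynomial of degree less than $\alpha/2$. For $\beta$-mixing samples of rough paths with an arbitrary law and square integrable responses, we prove consistency of least squares on shuffle powers of signature functionals.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Levin, Lyons and Ni \cite{LLN} proposed a simple way to learn an evolving system. One computes the signatures of the recent past and of the near future, and regresses the second linearly on the first. They called this the expected signature (ES) approach. They justified it by the Stone--Weierstrass theorem on compact sets of signatures, and they presented ARCH and GARCH processes as special cases.

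These processes do not live on compact sets. Even with Gaussian innovations they have power law tails \cite{BDM}, so the signature of a window is square integrable only up to a fixed level. The population regression can fail even when all moments exist, since the features need not span a dense subspace of $L^2$ (Example \ref{ex:lognormal}). The usual remedies are to assume light tails or to replace the signature by a bounded normalisation. Both leave open whether the method, as proposed, learns the statistics of the future for the data it was proposed for.

We show that it does, by a mechanism that the population problem does not reveal. A finite sample contains only a small proportion of extreme observations. At a high truncation level, least squares can interpolate almost all of these with a negligible effect on the rest, and spend its remaining degrees of freedom on the bulk of the data.

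\subsection{The main results}
Let $N$ be the sample size, $p$ the length of the window and $n$ the truncation level. Convergence is in probability at a new input. For a stationary $\beta$-mixing series with bounded conditional densities we prove the following.
\begin{enumerate}
\item For square integrable responses, least squares is consistent whenever $n/N^{1/p}\to0$ sufficiently slowly. There is no assumption on the tails of the regressors (Theorem \ref{thm:main} and Lemma \ref{lem:ts}).
\item Suppose the mixing is faster than any power, and the response has a fourth moment after division by a power of the size of the window. Then consistency holds at most levels in a suitable range, even if the response is not integrable (Theorem \ref{thm:raw}).
\item In both cases a hold-out rule learns the conditional mean given the entire past (Theorem \ref{thm:holdout}). For standard GARCH processes it learns every level of the conditional expected signature (Theorem \ref{thm:garch}).
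\item Suppose the mixing is faster than any power, the response is square integrable and the window has a density of order $(1+|x|)^{-p-\alpha}$. Then the critical level is $N^{1/(p+\alpha)}$. At smaller powers of $N$, the fit converges to the best polynomial of degree less than $\alpha/2$ (Theorem \ref{thm:critical}).
\end{enumerate}
The last statement reverses the usual advice: with heavy tails, letting the level grow slowly is what makes the method fail.

The results for a fixed window hold equally for ordinary polynomial regression in $\R^D$, and we have not found them in that literature either. For continuous streams with an arbitrary law we prove consistency on a subspace of the signature features (Theorem \ref{thm:streams}). We do not treat the full truncated signature of a continuous stream, and we give no rates of convergence.

\subsection{Literature review on regression with signatures}
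Fermanian \cite{Fer} analysed regression when the target is exactly linear in a truncated signature. Cohen et al.\ \cite{Cohen} discuss consistency for mixing observations. The closest results are those of Horvath et al.\ \cite{Hor} and of Bayer and Kellermann \cite{BK}. The former prove consistency of least squares at a growing level for independent paths. They assume a fourth moment bound on the whitened features and a rate of approximation in $L^2$. The latter treat signature kernel ridge regression. They assume that the kernel is integrable and its function space is dense in $L^2$, or else use the normalised signature of Chevyrev and Oberhauser \cite{CO}. Density in $L^2$ is known for normalised signatures \cite{BPS} and under exponential moment conditions \cite{CP}. In our setting the features need not belong to $L^2$.

Polynomial prediction of bounded stationary series goes back to Masani and Wiener \cite{MW}. Local averaging estimators have long been known to be consistent for all design laws \cite{Stone}. The standard theory of least squares uses bounded or localised bases, or conditions on the population Gram matrix \cite{GKKW,Newey}. Davis and Mikosch \cite{DM} showed that sample autocorrelations of heavy-tailed ARCH processes can have random limits, so regression at a fixed level can fail even in a correctly specified model.

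Our treatment of the noise is a standard empirical process argument. The new part is the approximation on the sample. It was suggested by the saturated regions of discrete orthogonal polynomials in one variable \cite{Rak,DS}. It is also related to the use of Christoffel functions to detect outliers \cite{LP}. We use no results from these three papers.

\subsection{The outline of the paper}
Section \ref{sec:prelim} reduces consistency to approximation on the sample. Section \ref{sec:general} solves this approximation problem and proves the general theorems. Section \ref{sec:ts} applies them to time series, and Section \ref{sec:examples} gives three examples. The classical facts (A1)--(A5) that we use are stated in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{The signature of a path}
The signature of a path $\gamma$ of bounded variation in $\R^d$ is the collection of the iterated integrals
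\[
\pi^{I}(S(\gamma))=\int_{u_1<\dots<u_n}d\gamma^{i_1}_{u_1}\cdots d\gamma^{i_n}_{u_n},\qquad I=(i_1,\dots,i_n).
\]
The empty word gives $1$, and the length $n$ is called the level. The definition extends to geometric rough paths. We need two standard properties \cite{LCL}. Chen's identity says that concatenating paths multiplies their signatures in the tensor algebra. The shuffle identity says that the product of two linear forms on signatures, of levels at most $n$ and $m$, is a linear form of level at most $n+m$.

\subsection{Least squares for dependent data}
Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary, with $Y_t$ real. We write $(X,Y)$ for a generic term and $\mu$ for the law of $X$. Let $\beta(j)$ be the total variation distance between the joint law of $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t\ge j}$ and the product of their laws. Throughout, the sequence is \emph{$\beta$-mixing}, that is, $\beta(j)\to0$. In particular it is ergodic.

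\begin{notation}
$P$ is the stationary expectation and $P_N$ is the average over $1\le t\le N$. We put $\langle g,h\rangle_N=P_N(gh)$, with seminorm $\|\cdot\|_N$, and write $\|\cdot\|_2$ for the norm of $L^2(P)$. Clipping to $[-a,a]$ is denoted by $[\,\cdot\,]_a$. We set
\[
f(X)=\E[Y\mid X],\qquad \varepsilon=Y-f(X),\qquad \rho(g,h)=\int\min(1,|g-h|)\,d\mu .
\]
\end{notation}

A \emph{least squares fit} on a finite dimensional space $W$ is any measurable choice of a minimiser of $\|Y-g\|_N$ over $g\in W$. A sequence of fits $\hat f_N$ is \emph{consistent} if $\E\rho(\hat f_N,f)\to0$. We use $\rho$ because a non-constant polynomial may have infinite mean square error.

\begin{lemma}\label{lem:uniform}
Let $\mathcal G$ be a union of $J$ linear spaces of functions of $X$, each of dimension at most $v\ge1$. Put
\[
\Delta=\min_{1\le\ell\le N}\Big(\beta(\ell)+\sqrt{\ell(v+\log J)/N}\Big).
\]
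There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(i)] $\E\sup_{g\in\mathcal G}|(P_N-P)\min(1,|g|)|\le C\Delta$;
\item[(ii)] if $Y\in L^2$, then $\kappa=\sup\{|\langle\varepsilon,g\rangle_N|:g\in\mathcal G,\ \|g\|_N\le1\}$ satisfies $\E\kappa\le\|Y-[Y]_a\|_2+Ca\Delta^{1/2}$ for every $a>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\{1,\dots,N\}$ into residue classes modulo $\ell$, and couple each class to an independent sample by (A1). This shows that the bound in (A2) holds for our sequence with right side $C\Delta$, and (i) follows.

For (ii), let $\varepsilon'=[Y]_a-\E([Y]_a\mid X)$. Then $|\varepsilon'|\le2a$ and $\|\varepsilon-\varepsilon'\|_2\le\|Y-[Y]_a\|_2$. If $\|g\|_N\le1$ and $b>0$, the inequality $|g-[g]_b|\le g^2/b$ gives
\[
|\langle\varepsilon,g\rangle_N|\le\|\varepsilon-\varepsilon'\|_N+2a/b+|P_N(\varepsilon'[g]_b)|.
\]
Since $P(\varepsilon'[g]_b)=0$, the expected supremum of the last term is at most $Cab\Delta$. Take $b=\Delta^{-1/2}$.
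\end{proof}

For a fixed law and $J=1$, both $\Delta$ and $\E\kappa$ tend to zero as $v/N\to0$, uniformly in the choice of the space.

\begin{lemma}\label{lem:reduction}
Let $Y\in L^2$ and $\dim W_N=o(N)$. If $\inf_{g\in W_N}\|f-g\|_N\to0$ in probability, then least squares on $W_N$ is consistent.
\end{lemma}
\begin{proof}
On the sample, $\hat f_N$ is the orthogonal projection of $f+\varepsilon$ onto $W_N$. Hence $\|\hat f_N-f\|_N\le\kappa+\inf_g\|f-g\|_N\to0$ in probability. Now apply Lemma \ref{lem:uniform}(i) to the span of $W_N$ and $f$.
\end{proof}

\section{A general framework for regression without moments}\label{sec:general}
\subsection{The model}
Let $X_t$ take values in $\R^D$. We write $|x|$ for the maximum norm, $Q_R=[-R,R]^D$, and $\Pol_n$ for the polynomials of total degree at most $n$. The feature spaces $V_0\subset V_1\subset\cdots$ are linear spaces satisfying
\begin{equation}\label{eq:features}
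\Pol_{\lfloor n/D\rfloor}\subset V_n\subset\Pol_n,\qquad V_nV_m\subset V_{n+m}.
\end{equation}
This covers $V_n=\Pol_n$, and also the truncated signature of a time series (Lemma \ref{lem:ts}). Note that $\dim V_n\le(n+1)^D$. We write $\hat f_{N,n}$ for a least squares fit on $V_n$.

\begin{definition}
The design is \emph{regular} if, for some $\Lambda<\infty$, the law $\mu$ has a density bounded by $\Lambda$ and $\PP(|X_j-X_0|\le s)\le\Lambda s$ for all $j\ne0$ and $s>0$.
\end{definition}
Independent observations with a bounded density are regular. The definition places no restriction on the tails.

\subsection{Polynomials that vanish on a given set}
\begin{lemma}\label{lem:cutoff}
Let $A\subset\R^D$ be a set of $m$ points, let $R>0$ and let $k\ge1$ be an integer. There is a real polynomial $\chi$, of degree less than $k$ in each variable, such that
\[
\chi=0\text{ on }A,\qquad 0\le\chi\le1\text{ on }Q_R,\qquad \int_{Q_R}(1-\chi)\,dx\le(2\pi R)^D\frac{m}{k^D}.
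\]
If $D=1$ and $A\cap Q_R=\emptyset$, then also $1-\chi\le Cm/k$ on $Q_{R/2}$, with $C$ absolute.
\end{lemma}
\begin{proof}
By scaling, let $R=1$. Substitute $x_i=(z_i+z_i^{-1})/2$. The set $A$ has at most $2^Dm$ preimages in $(\mathbb C\setminus\{0\})^D$. Let $H$ be the space of complex polynomials in $z$ of degree less than $k$ in each variable, with the $L^2$ inner product of the unit torus. Let $H_0$ be the subspace vanishing at the preimages, with orthonormal basis $(g_j)$. Define the Laurent polynomial
\[
B(z)=k^{-D}\sum_jg_j(z)\,\overline{g_j(1/\bar z_1,\dots,1/\bar z_D)}.
\]
It vanishes at the preimages. On the torus it equals $k^{-D}\sum_j|g_j|^2$. The same sum over an orthonormal basis of all of $H$ equals $1$. So $0\le B\le1$ on the torus, and the mean of $1-B$ there is at most $2^Dm/k^D$.

Average $B$ over the $2^D$ maps that invert some of the $z_i$. The result is a real polynomial $\chi(x)$ of the stated degree, which vanishes on $A$. Haar measure on the torus projects to a measure on $Q_1$ with density at least $\pi^{-D}$. This gives the first assertion.

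Now let $D=1$ and $A\cap Q_1=\emptyset$, with $m\ge1$. The preimages are then real. On the circle,
\[
k(1-B(z))=\sup\{|g(z)|^2:g\in H_0^\perp,\ \|g\|=1\}.
\]
The coefficients of such a $g$ have the form $c_i=\sum_\zeta a_\zeta\zeta^i$, where $\zeta$ runs over the $2m$ preimages. Consider their real or imaginary parts, along even or odd $i$. Each of these four sequences is a sum of at most $2m$ real exponentials with positive bases, and so is its sequence of differences. By Descartes' rule of signs, each sequence consists of at most $2m$ monotone stretches. When padded with zeros, it therefore has total variation at most twice the sum of $2m+1$ distinct terms $|c_i|$, which is at most $2\sqrt{2m+1}$. Summation by parts gives $|1-z^2|\,|g(z)|\le C\sqrt m$. Finally, $|1-z^2|\ge\sqrt3$ when $|x|\le1/2$.
\end{proof}

\subsection{Absorbing the extreme observations}
When $D\ge2$, Lemma \ref{lem:cutoff} is useful only if the proportion of points to be removed is small compared with $R^{-D}$. The proportion of observations outside $Q_R$ may be far larger. The next lemma shows that almost all of these can be fitted one at a time, with an exponentially small effect on the other observations.

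\begin{lemma}\label{lem:absorb}
Let the design be regular and $N\ge3$. Take positive integers $k,k_0,L$ and real numbers $M,R_0,R$ with
\[
M\ge1,\qquad k\ge4Mk_0,\qquad L\le\frac{k}{100\log N},\qquad 1\le R_0\le N,\qquad R\ge2R_0.
\]
Let $\Omega_N$ be the event that fewer than $\binom{k_0+D}{D}$ of $X_1,\dots,X_N$ lie outside $Q_{R_0}$. The times $t\le N$ with $|X_t|>R$ can be divided into good and bad times so that the following hold.
\begin{enumerate}
\item[(i)] On $\Omega_N$, for each good $t$ there is $\lambda_t\in\Pol_{2k}$ with $\lambda_t(X_t)=1$, which vanishes at all other sample points outside $Q_{R_0}$ and satisfies
\[
\sup_{Q_{R_0}}|\lambda_t|\le(R_0/|X_t|)^{k/4}.
\]
\item[(ii)] If $b\ge0$, $M\ge D+b+1$ and $H\ge1$, then
\[
\E\big[\min(|X_t|^b,H)\,\one_{\{t\text{ bad}\}}\big]\le CR^{D+b}(R_0/R)^M+H\eta_N .
\]
Here $\eta_N=2\beta(L)+2\Lambda LN^{-3}$, and $C$ depends only on $D$, $b$ and $\Lambda$.
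\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$. Choose $h^-\in\Pol_{k_0}$, as a measurable function of $(X_s)_{1\le s\le t-L}$, that vanishes at those of these points which lie outside $Q_{R_0}$ and has $\sup_{Q_{R_0}}|h^-|=1$. If there is no such polynomial, take $h^-=1$. Define $h^+$ in the same way from $(X_s)_{t+L\le s\le N}$. On $\Omega_N$ both polynomials have the vanishing property, by counting dimensions.

Put $a=|X_t|/R_0$. Call a time $t$ with $|X_t|>R$ good if
\[
|h^\pm(X_t)|\ge a^{-k/4}\qquad\text{and}\qquad |X_s-X_t|\ge N^{-3}\ \text{ for }0<|s-t|<L .
\]

For a good $t$ and each $s$ with $0<|s-t|<L$, choose a coordinate $i$ at which $|X_t-X_s|$ is attained. Put $l_s(x)=(x_i-X_{s,i})/(X_{t,i}-X_{s,i})$. Since $a\ge2$, on $Q_{R_0}$ we have
\[
|l_s|\le1+2N^3|X_t|\le N^5a\le a^{9\log N}.
\]
Now let $i$ be a coordinate at which $|X_t|$ is attained, and define
\[
\lambda_t(x)=\Big(\frac{x_i}{X_{t,i}}\Big)^{k}\,\frac{h^-(x)h^+(x)}{h^-(X_t)h^+(X_t)}\prod_{0<|s-t|<L}l_s(x).
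\]
Its degree is at most $k+2k_0+2L\le2k$, and it has the required values. On $Q_{R_0}$ its three factors are bounded by $a^{-k}$, $a^{k/2}$ and $a^{k/4}$. This proves (i).

For (ii), fix a deterministic $h\in\Pol_{k_0}$ with $\sup_{Q_{R_0}}|h|=1$, and let $r=2^jR$ with $j\ge0$. If $r<|x|\le2r$ and $|h(x)|<(R_0/|x|)^{k/4}$, then
\[
|h(x)|\le(R_0/r)^{Mk_0}\sup_{Q_{2r}}|h|.
\]
By (A3), these points have Lebesgue measure at most $4D(4r)^D(R_0/r)^M$. Multiplying by $\Lambda(2r)^b$ and summing over $j$ gives
\[
\int_{|x|>R}|x|^b\,\one_{\{|h(x)|<(R_0/|x|)^{k/4}\}}\,d\mu\le CR^{D+b}(R_0/R)^M .
\]
Each of the pairs $(X_t,h^-)$ and $(X_t,h^+)$ has a law within $\beta(L)$ of the product of its marginals. The separation condition fails with probability at most $2\Lambda LN^{-3}$. Adding these contributions proves (ii).
\end{proof}

The two lemmas combine to give a polynomial that behaves on the sample like the indicator of a large cube.

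\begin{lemma}\label{lem:indicator}
Suppose that the design is regular, or that $D=1$. Let $\delta,\gamma>0$. For every sufficiently large $R$ there are random polynomials $\xi_N$ of degree at most $\delta N^{1/D}$ such that, for all large $N$ and all $t\le N$,
\[
|\xi_N(X_t)|\le2\cdot\one_{Q_R}(X_t),
\]
and such that $\limsup_N\E P_N|1-\xi_N|\le\gamma$.
\end{lemma}
\begin{proof}
If $D=1$, apply Lemma \ref{lem:cutoff} with $k=\lfloor\delta N\rfloor$ to the sample points outside $Q_R$, and take $\xi_N=\chi$. The upper limit is at most $\mu(Q_{R/2}^c)+C\mu(Q_R^c)/\delta$, which is small for large $R$.

For a regular design, apply Lemma \ref{lem:absorb} with
\[
k=\lfloor\delta N^{1/D}/2\rfloor,\quad M=4D+2,\quad k_0=\lfloor k/(4M)\rfloor,\quad L=\lfloor k/(100\log N)\rfloor,\quad R_0=\sqrt R .
\]
Then $\binom{k_0+D}{D}\ge cN$ for large $N$, with $c>0$ independent of $R$. If $R$ is so large that $\mu(Q_{R_0}^c)<c$, the ergodic theorem gives $\PP(\Omega_N)\to1$. By part (ii) with $b=0$ and $H=1$, the expected number of bad times is at most $N(CR^{-D-1}+o(1))$.

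Let $k'=\lfloor\delta'N^{1/D}\rfloor$, where $0<\delta'\le\delta/(32D)$. Take $\delta'$ so small that the bound in Lemma \ref{lem:uniform}(i) is eventually below $\gamma/3$ for spaces of dimension $k'^D$. This choice does not depend on $R$. Let $\chi$ be given by Lemma \ref{lem:cutoff}, with $k'$ in place of $k$ and with $A=\{X_t:t\text{ bad}\}$. Its total degree is at most $k/8$. The function $\one_{Q_R}(1-\chi)$ takes values in $[0,1]$ and lies in a fixed space of dimension $k'^D$. Therefore
\[
\limsup_N\E P_N\big[\one_{Q_R}(1-\chi)\big]\le\frac\gamma3+\frac{C\Lambda(2\pi R)^DR^{-D-1}}{\delta'^D}\le\frac{2\gamma}3
\]
for large $R$. Put $\xi_N=0$ off $\Omega_N$, and on $\Omega_N$ put
\[
\xi_N=\chi-\sum_{t\text{ good}}\chi(X_t)\lambda_t .
\]
This vanishes at every sample point outside $Q_R$. By (A4), $|\chi(X_t)|\le(|X_t|/R_0)^{k/8}$ for good $t$. So $|\xi_N-\chi|\le N2^{-k/8}\to0$ at the sample points in $Q_R$. It remains to take $R$ with $\mu(Q_R^c)\le\gamma/3$.
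\end{proof}

\subsection{Consistency}
\begin{theorem}[Consistency without moments]\label{thm:main}
Suppose that the design is regular, or that $D=1$. There is a sequence $\delta_N\to0$, depending only on the law of $(X_t)$, with the following property. If $Y\in L^2$ and
\[
\delta_NN^{1/D}\le n_N=o(N^{1/D}),
\]
then $\hat f_{N,n_N}$ is consistent.
\end{theorem}
\begin{proof}
Let $\phi$ be bounded and continuous, and let $\delta,\gamma>0$. Take $R$ and $\xi_N$ from Lemma \ref{lem:indicator}, with $\delta/(2D)$ in place of $\delta$. Choose a polynomial $g$ with $|g-\phi|\le\gamma$ on $Q_R$. For large $N$ we have $g\xi_N\in\Pol_{\lfloor\delta N^{1/D}/D\rfloor}$ and
\[
\|\phi-g\xi_N\|_N\le2\gamma+\|\phi\|_\infty\big(3P_N|1-\xi_N|\big)^{1/2}.
\]
Since $\gamma$ is arbitrary, for every $\delta>0$ we obtain
\begin{equation}\label{eq:approx}
\E\inf\big\{\|\phi-h\|_N:h\in\Pol_{\lfloor\delta N^{1/D}/D\rfloor}\big\}\longrightarrow0 .
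\end{equation}
Choose a countable family of such $\phi$ that is dense in $L^2(\mu)$. By a diagonal argument, \eqref{eq:approx} holds for all of them along one sequence $\delta=\delta_N\to0$. Since $\E\|f-\phi\|_N\le\|f-\phi\|_2$, it then holds with $f$ in place of $\phi$. Apply \eqref{eq:features} and Lemma \ref{lem:reduction}.
\end{proof}

The case $D=1$ makes no assumption on $\mu$, and this yields a result for general streams. Let $\varphi_1,\varphi_2,\dots$ list the finite rational linear combinations of signature coordinates. Put
\[
W_{J,n}=\operatorname{span}\{\varphi_j^{\,i}:j\le J,\ 0\le i\le n\}.
\]
By the shuffle identity, $W_{J,n}$ consists of linear forms on the unnormalised signature.

\begin{theorem}[Arbitrary streams]\label{thm:streams}
Let $(X_t,Y_t)$ be stationary and $\beta$-mixing, where $X_t$ is the signature of a random geometric rough path in $\R^d$ with any law, and $Y\in L^2$. There is a sequence $\delta_N\to0$ such that least squares on $W_{J_N,n_N}$ is consistent whenever $J_N\to\infty$, $n_N\ge\delta_NN$ and $J_Nn_N=o(N)$.
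\end{theorem}
\begin{proof}
Apply \eqref{eq:approx} to the real sequence $\varphi_j(X_t)$, with $\phi=\cos$ and $\phi=\sin$. Choose $\delta_N$ diagonally over $j$. The functions $\cos\varphi_j$ and $\sin\varphi_j$ span a dense subspace of $L^2(\mu)$. Indeed, by uniqueness of Fourier transforms, a function orthogonal to them has zero conditional mean given any finite set of coordinates. It therefore vanishes, by martingale convergence. Lemma \ref{lem:reduction} now applies.
\end{proof}

\subsection{Responses that are not integrable}
In the ES approach the response is itself a signature, so it is as heavy-tailed as the regressors. We allow for this through the condition
\begin{equation}\label{eq:tempered}
\E\big[Y^4(1+|X|)^{-b}\big]<\infty\quad\text{for some }b\ge0 .
\end{equation}
Then $Y\one_{Q_R}(X)\in L^2$ for every $R$, which defines $f=\E[Y\mid X]$.

\begin{theorem}\label{thm:raw}
Let the design be regular, let $\beta(j)=O(j^{-a})$ for some $a>D$, and assume \eqref{eq:tempered}. Write $n_\delta=\lceil\delta N^{1/D}\rceil$. Then
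\[
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \frac1{n_\delta}\sum_{n=n_\delta}^{2n_\delta-1}\E\rho(\hat f_{N,n},f)=0 .
\]
In particular, $\hat f_{N,n_N}$ is consistent along a deterministic sequence $n_N=o(N^{1/D})$.
\end{theorem}
\begin{proof}
Write $\hat f_n=\hat f_{N,n}$ and $e_n=\|Y-\hat f_n\|_N^2$.

\emph{Step 1: for fixed $\delta$, the residual $e_{n_\delta}$ is bounded in probability.} Apply Lemma \ref{lem:absorb} with $k=\lfloor n_\delta/(2D)\rfloor$ and $M=D+b+1$. Take $k_0$ and $L$ as large as allowed. Let $R_0$ be a constant for which $\PP(\Omega_N)\to1$, and let $R=2R_0$. Since $a>D$, we have $N\eta_N\to0$.

On $\Omega_N$, compare $\hat f_{n_\delta}$ with $G=\sum_{t\text{ good}}Y_t\lambda_t\in V_{n_\delta}$. By \eqref{eq:tempered}, the expectation of $\one_{\Omega_N}\sup_{Q_{R_0}}|G|$ is $O(N2^{-k/4})$, which tends to zero. Also $G$ fits the good observations exactly. So, on $\Omega_N$,
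\[
e_{n_\delta}\le2P_N(Y^2\one_{Q_R})+\Big(\frac1N\sum_{t\text{ bad}}\frac{Y_t^4}{|X_t|^b}\Big)^{1/2}\Big(\frac1N\sum_{t\text{ bad}}|X_t|^b\Big)^{1/2}+o_P(1).
\]
The first two averages have bounded expectations. The third is at least $K$ only if it remains so when each term is capped at $H=KN$. By Lemma \ref{lem:absorb}(ii) and Markov's inequality, this has probability at most $C/K+N\eta_N$.

\emph{Step 2: localisation.} Fix $K\ge1$, $\delta>0$ and $\gamma\in(0,1)$, and put $j=\lfloor\gamma n_\delta\rfloor$. Take $R\ge2K$ and $\xi_N$ from Lemma \ref{lem:indicator}, with $\gamma\delta/(4D)$ in place of $\delta$. Choose a polynomial $g$ with $\|(f-g)\one_{Q_R}\|_2\le\gamma$. Choose $\tau\in(0,1/4]$ with $\tau\|\varepsilon\one_{Q_R}\|_2\le\gamma$. By the Weierstrass theorem there is a polynomial $w$ with
\[
|w|\le\tfrac54\text{ on }Q_R,\qquad w\ge\tfrac34\text{ on }Q_K,\qquad |w|\le\tau\text{ on }Q_R\setminus Q_{2K}.
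\]
Put $s=w\xi_N$. For large $N$ we have $s^2\in V_j$, and $|s|\le3\cdot\one_{Q_R}$ on the sample.

Let $n_\delta\le n<2n_\delta$ and $u=\hat f_n-g$. Then $s^2u\in V_{n+j}$, so $\langle s^2u,Y-\hat f_{n+j}\rangle_N=0$. Hence
\[
\|su\|_N^2=\langle s^2u,\hat f_n-\hat f_{n+j}\rangle_N+\langle s^2u,\varepsilon\rangle_N+\langle s^2u,f-g\rangle_N .
\]
By Pythagoras' theorem, $\|\hat f_n-\hat f_{n+j}\|_N^2=e_n-e_{n+j}$. Let $\kappa$ be as in Lemma \ref{lem:uniform}(ii), for the space $V_{3n_\delta}$ and the response $Y\one_{Q_{2K}}$. Splitting $\varepsilon$ into its parts on and off $Q_{2K}$, we obtain
\begin{equation}\label{eq:local}
\|s(\hat f_n-f)\|_N\le3\sqrt{e_n-e_{n+j}}+3\kappa+2\tau\|\varepsilon\one_{Q_R}\|_N+6\|(f-g)\one_{Q_R}\|_N .
\end{equation}
Since $s\ge1/2$ on $Q_K\cap\{\xi_N\ge2/3\}$, we also have
\[
P_N\min(1,|\hat f_n-f|)\le2\|s(\hat f_n-f)\|_N+P_N\one_{Q_K^c}+3P_N|1-\xi_N| .
\]

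\emph{Step 3: averaging over the level.} The differences $e_n-e_{n+j}$ telescope, so their average over $n_\delta\le n<2n_\delta$ is at most $\gamma e_{n_\delta}$. The last two terms of \eqref{eq:local} have total expectation at most $8\gamma$. Let $N\to\infty$ and then $\gamma\to0$. By Step 1,
\[
\limsup_N\frac1{n_\delta}\sum_n\E P_N\min(1,|\hat f_n-f|)\le6\limsup_N\E\kappa+\mu(Q_K^c).
\]
The quantity $\kappa$ does not depend on $\gamma$ or $R$, and its contribution vanishes as $\delta\to0$ with $K$ fixed. So does the error in replacing $P_N$ by $P$, by Lemma \ref{lem:uniform}(i). Finally let $K\to\infty$. The last assertion follows by a diagonal argument.
\end{proof}

\subsection{The critical truncation level}
\begin{theorem}\label{thm:critical}
Let the design be regular, let $\beta(j)$ decay faster than any power of $j$, and let $Y\in L^2$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] Suppose that $\mu(Q_r^c)=O(r^{-\alpha})$. If $N^\theta\le n_N=o(N^{1/D})$ for some $\theta>1/(D+\alpha)$, then $\hat f_{N,n_N}$ is consistent.
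\item[(ii)] Suppose that the density of $\mu$ is at least $c(1+|x|)^{-D-\alpha}$, with $c>0$. If $n_N\to\infty$ and $n_N\le N^\theta$ for some $\theta<1/(D+\alpha)$, then $\E\rho(\hat f_{N,n_N},f_*)\to0$. Here $f_*$ is the orthogonal projection of $f$ onto the polynomials belonging to $L^2(\mu)$, all of which have degree less than $\alpha/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $1/(D+\alpha)<\theta_0<\theta_1<\theta$. Apply Lemma \ref{lem:absorb} with
\[
k=\lfloor N^\theta/(2D)\rfloor,\qquad k_0=\lceil N^{\theta_0}\rceil,\qquad R_0=N^{\theta_0},\qquad R=N^{\theta_1},
\]
and with $L$ as large as allowed. The expected number of points outside $Q_{R_0}$ is $O(N^{1-\alpha\theta_0})=o(k_0^D)$, so $\PP(\Omega_N)\to1$. For a large constant $M$, both $NR^D(R_0/R)^M$ and $N\eta_N$ tend to zero. Thus, with probability tending to one, there are no bad times.

Let $\phi$ be bounded and Lipschitz. By (A5) there is $g\in\Pol_{\lfloor k/8\rfloor}$ with $|\phi-g|=O(R/k)=o(1)$ on $Q_R$. The polynomial
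\[
g+\sum_{t\text{ good}}(\phi-g)(X_t)\lambda_t\in V_{n_N}
\]
equals $\phi$ at the sample points outside $Q_R$. By (A4), it differs from $g$ by $O(N2^{-k/8})$ at the other sample points. Such functions $\phi$ are dense in $L^2(\mu)$, so Lemma \ref{lem:reduction} applies.

(ii) The bound on the degree follows by integrating in polar coordinates. Choose $\theta_1>\theta$ with $D\theta+\alpha\theta_1<1$, and put $k=\lceil N^\theta\rceil$ and $R=N^{\theta_1}$. Divide $Q_R$ into $(50Dk)^D$ equal cubes. For some $\sigma>0$ and all large $N$, each has mass at least $N^{2\sigma-1}$. Apply (A1) with $\ell=\lfloor N^\sigma\rfloor$. The probability that some cube contains no sample point is at most
\[
N\beta(\ell)+(50Dk)^De^{-N^\sigma/2}\longrightarrow0 .
\]
We work on the event that every cube is occupied. Write $\hat f=\hat f_{N,n_N}\in\Pol_k$, and put
\[
F(x)=\hat f(x)\prod_{i=1}^D(1-x_i^2/R^2)^k,\qquad F^*=\sup_{Q_R}|F| .
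\]
Applying (A4) in the single variable $x_i$, on $[-R/2,R/2]$, gives
\[
|F(x)|\le\big(\tfrac{16}3(1-x_i^2/R^2)\big)^kF^*\qquad\text{on }Q_R .
\]
So $F^*$ is attained in $Q_{0.91R}$, and the small cube containing that point lies in $Q_{0.95R}$. There, Bernstein's inequality gives $|\partial_iF|\le10kF^*/R$. Hence $F$ varies by at most $2F^*/5$ on that small cube. As the cube contains a sample point,
\[
F^*\le2\max_t|\hat f(X_t)|\le2\sqrt N\,\|Y\|_N .
\]

By repeated use of Bernstein's inequality on nested cubes, the derivatives of $F$ of order $j$ are at most $C_j(k/R)^jF^*$ on $Q_{R/2}$. Fix $j$ with $j(\theta_1-\theta)>1/2$. Let $T_N$ be the Taylor polynomial of $F$ at $0$ of degree $j-1$. Then $F-T_N\to0$ uniformly on every fixed cube, in probability.

We have $\|T_N\one_{Q_1}\|_N\le\|Y\|_N+o_P(1)$, and the empirical Gram matrix of $\Pol_{j-1}$ on $Q_1$ has a positive definite limit. So the coefficients of $T_N$ are bounded in probability. Since $k/R^2\to0$, it follows that $\hat f-T_N\to0$ on every fixed cube as well. For large $N$ we have $f_*\in V_{n_N}$, and so for each $K$,
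\[
\|(Y-T_N)\one_{Q_K}\|_N\le\|Y-f_*\|_N+o_P(1).
\]
By the ergodic theorem, every limit in law $T$ of $T_N$ satisfies $\|(Y-T)\one_{Q_K}\|_2\le\|Y-f_*\|_2$ for all $K$, almost surely. Thus $T\in L^2(\mu)$, and $T=f_*$ by uniqueness of the projection.
\end{proof}

\section{Time series models}\label{sec:ts}
Let $(r_t)$ be a strictly stationary real series with mixing coefficients $\beta_r(j)\to0$, and let $\mathcal F_t=\sigma(r_s:s\le t)$. We say that it has \emph{bounded conditional densities} if the law of $r_1$ given $\mathcal F_0$ has a density bounded by a constant. This holds for any model $r_{t+1}=m_t+s_tz_{t+1}$ in which $m_t$ and $s_t$ are determined by the past, $s_t$ is bounded away from zero, and the innovation is independent of the past and has a bounded density. We put
\[
X_t^p=(r_{t-p+1},\dots,r_t),\qquad Y_t=\Psi(r_{t+1},\dots,r_{t+q}).
\]
The choices of interest for $\Psi$ are coordinates of the future signature, and bounded test functions, which describe the conditional law.

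\subsection{The signature of a time series}
Following \cite{LLN}, we embed a window $x\in\R^p$ as the time-joined path, which runs linearly through the points $(1,0),(1,x_1),(2,x_1),(2,x_2),\dots,(p,x_p)$. Let $V_n$ be the space of linear forms of level at most $n$ on its signature, regarded as functions of $x$.

\begin{lemma}\label{lem:ts}
The spaces $V_n$ satisfy \eqref{eq:features} with $D=p$. If the series has bounded conditional densities, then $(X^p_t,Y_t)$ is $\beta$-mixing with $\beta(j)\le\beta_r(j-p-q)$ for $j>p+q$, and its design is regular.
\end{lemma}
\begin{proof}
Chen's identity shows that $V_n\subset\Pol_n$, and the shuffle identity shows that $V_nV_m\subset V_{n+m}$. With $x_0=0$, the word consisting of $j$ letters $1$ followed by the letter $2$ has coordinate $\sum_i(i-1)^j(x_i-x_{i-1})/j!$. For $0\le j<p$ this is an invertible Vandermonde system, as observed in \cite{LLN}. Thus $\Pol_1\subset V_p$, and taking products gives $\Pol_{\lfloor n/p\rfloor}\subset V_n$.

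The bound on $\beta$ is immediate. If the conditional density is at most $\Lambda_0$, then $X_0^p$ has density at most $\Lambda_0^p$, and $\PP(|r_j-r_0|\le s)\le2\Lambda_0s$ for $j\ne0$.
\end{proof}

So Theorems \ref{thm:main}, \ref{thm:raw} and \ref{thm:critical} apply to the ES approach with a fixed window.

\subsection{The ES approach with hold-out selection}
We now choose the window and the level from the data. Fix $p_0\ge1$, and put $\omega_t=\exp(-|X_t^{p_0}|)$ and $p_N=\lceil\log N\rceil$. Let $\hat f_{N,p,n}$ be the ordinary least squares fit of $Y_t$ on the level $n$ signature of $X_t^p$, over $1\le t\le N$. The candidates are
\[
g=[\,\omega\hat f_{N,p,n}\,]_T,\qquad p_0\le p\le p_N,\quad n,T\in\{1,\dots,N\}.
\]
Choose the candidate $\hat g$ that minimises $\sum_{2N<t\le3N}(\omega_tY_t-g(X_t^p))^2$. The forecast is $\hat F_N=\hat g/\omega$. The weight $\omega$ is not used in the regression: $\hat F_N$ is the selected least squares forecast, clipped at $\pm T/\omega$.

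\begin{theorem}[Learning from the whole past]\label{thm:holdout}
Let $(r_t)$ be stationary and $\beta$-mixing, with bounded conditional densities. Assume one of the following:
\begin{enumerate}
\item[(a)] $Y_0\in L^2$;
\item[(b)] $\beta_r$ decays faster than any power, and $\E[Y_0^4(1+|X_0^{p_0}|)^{-b}]<\infty$ for some $b\ge0$.
\end{enumerate}
Then $\hat F_N-\E[Y_0\mid\mathcal F_0]\to0$ in probability, when both are evaluated on an independent copy of the series. The same holds on the observed trajectory, at any times $t_N$ with $t_N-3N-p_N\to\infty$.
\end{theorem}
\begin{proof}
In both cases $U=\omega Y\in L^2$. By martingale convergence, $m_p=\E[U\mid X^p]$ tends in $L^2$ to $m_\infty=\omega\,\E[Y\mid\mathcal F_0]$.

Fix $p\ge p_0$ and $T$. Condition (b) persists when the window is enlarged. So Theorem \ref{thm:main} or Theorem \ref{thm:raw} gives consistent levels $n_N\le N$. Along these levels,
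\[
\E\big\|[\omega\hat f_{N,p,n_N}]_T-[m_p]_T\big\|_2^2\le4T^2\,\E\rho\big(\hat f_{N,p,n_N},\E[Y\mid X^p]\big)\longrightarrow0 .
\]
Put $m=m_{p_N}$, and let $g^\circ$ be the candidate closest to $m$ in $L^2$. Since $p$ and $T$ are arbitrary, $\E\|g^\circ-m\|_2\to0$.

At a cost in total variation of at most $\beta_r(N-p_N-q)\to0$, we may assume that the validation data are independent of the training data. Condition on the training data, and let $\|\cdot\|_N$ refer to the validation sample. Apply Lemma \ref{lem:uniform} to the pairs $(X^{p_N},U)$ and to the spaces $\operatorname{span}(g,g^\circ,m)$, of which there are at most $N^3$. The choice $\ell=\lfloor\sqrt N\rfloor$ shows that $\Delta\to0$, and hence $\E\kappa\to0$.

The inequality $\|U-\hat g\|_N\le\|U-g^\circ\|_N$ gives
\[
\|\hat g-g^\circ\|_N^2\le2\langle U-m,\hat g-g^\circ\rangle_N+2\langle m-g^\circ,\hat g-g^\circ\rangle_N .
\]
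Therefore $\|\hat g-m\|_N\le2\kappa+3\|g^\circ-m\|_N\to0$ in probability. By Lemma \ref{lem:uniform}(i), $\E\rho(\hat g,m)\to0$. Replace $m$ by $m_\infty$ and divide by $\omega>0$ to obtain the first assertion.

For the second, the window of length $p_N$ ending at $t_N$ is asymptotically independent, in total variation, of all the data used. So $\hat g-m\to0$ in probability at time $t_N$, and $m-m_\infty\to0$ there by stationarity.
\end{proof}

\subsection{The link with ARCH and GARCH models}
Consider a strictly stationary, non-anticipative solution of
\[
r_t=\sigma_tz_t,\qquad \sigma_t^2=a_0+\sum_{i=1}^{p'}a_ir_{t-i}^2+\sum_{j=1}^{q'}b_j\sigma_{t-j}^2 ,
\]
with $a_0>0$ and non-negative coefficients. We call it \emph{standard} if $q'=0$ or $b_1>0$, and the i.i.d.\ innovations $z_t$ have moments of all orders and a bounded density that is positive near zero. Gaussian innovations qualify. The series itself may have infinite variance.

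\begin{theorem}\label{thm:garch}
Let $(r_t)$ be a standard GARCH process, let $m,q\ge1$, and take $p_0=p'+4m+1$. Let $Y_t$ be any coordinate of level at most $m$ of the signature of $(r_{t+1},\dots,r_{t+q})$. Then the conclusion of Theorem \ref{thm:holdout} holds.
\end{theorem}
\begin{proof}
The conditional densities are bounded, since $\sigma_t^2\ge a_0$. The mixing coefficients decay geometrically, by Boussama's theorem \cite[Theorem 8]{Lindner}. That theorem applies to strictly stationary GARCH processes whose innovations have some positive moment and a density positive near zero. It remains to check the moment condition in (b).

Let $x=|X_0^{p_0}|$, $u=-4m$ and $Z=\max_{u\le s\le0}|z_s|$. The window contains $r_{u-p'},\dots,r_0$. Suppose that $q'\ge1$. From $\sigma_{s+1}^2\ge b_1\sigma_s^2$ we get $\sigma_u\le C\sigma_s$ for $u\le s\le0$. Since $\sigma_s|z_s|\le x$, this gives $\sigma_u\le Cx/Z$. The same inequality bounds $\sigma_{u-1},\dots,\sigma_{u-q'}$ by $C\sigma_u$. Running the recursion forward from time $u$ now gives
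\[
\max_{1\le s\le q}|r_s|\le C(1+x)(1+Z^{-1})\prod_{i=1}^q(1+|z_i|).
\]
This bound is immediate when $q'=0$.

The response is a polynomial of degree at most $m$ in $r_1,\dots,r_q$. Also $\PP(Z\le s)\le Cs^{4m+1}$, so $\E Z^{-4m}<\infty$. Hence $\E[Y_0^4(1+x)^{-4m}]<\infty$.
\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}[The population regression sees nothing]\label{ex:lognormal}\normalfont
Let $X_t=e^{G_t}$, with $G_t$ independent standard Gaussian variables, and let $Y_t=\sin(2\pi G_t)$. As in Stieltjes' classical example, $\E[YX^j]=0$ for every integer $j\ge0$. The population regression is therefore zero at every level, although $Y$ is a function of $X$. Theorem \ref{thm:critical}(i) applies with every $\alpha$. So least squares of degree $\lceil N^\theta\rceil$ converges to $\sin(2\pi\log x)$ for every $\theta\in(0,1)$.
\end{example}

\begin{example}[The critical level of an ARCH process]\normalfont
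Let $\alpha>0$, and let $z_t$ be i.i.d.\ with density proportional to $(1+z^2)^{-(\alpha+p+1)/2}$. Consider the ARCH($p$) process
\[
r_{t+1}=(1+r_t^2+\dots+r_{t-p+1}^2)^{1/2}z_{t+1}.
\]
Give the window a density proportional to $(1+\sum_ix_i^2)^{-(\alpha+p)/2}$. Then $p+1$ consecutive values have joint density proportional to $(1+\sum_ix_i^2)^{-(\alpha+p+1)/2}$. This is symmetric in its arguments, so the process is stationary. It mixes geometrically by Boussama's theorem, and both parts of Theorem \ref{thm:critical} apply.

Take $Y_t=\one_{\{|r_{t+1}|>1\}}$ and $\alpha\le4$. Then $f$ is even and $f_*$ is affine, so $f_*=\E Y$. At level $\lfloor N^\theta\rfloor$ with $0<\theta<1/(p+\alpha)$, the forecast of a large move converges to its unconditional probability, and the past is ignored. With $1/(p+\alpha)<\theta<1/p$, it converges to the true conditional probability.
\end{example}

\begin{example}[Regularity cannot simply be dropped when $D\ge2$]\normalfont
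Let $X_t$ be independent points of $\R^2$. With probability $1/2$ the point is uniform on $Q_1$. Otherwise it lies on the first axis, with density proportional to $(1+|x_1|)^{-3/2}$. Let $Y=\sin x_1$ and $V_n=\Pol_n$.

If $n>N^{3/5}$ and $N$ is large, a non-zero element of $V_n$ vanishes on the sample. Adding a large multiple of it gives a least squares fit that is wrong on most of $Q_1$. If $n\le N^{3/5}$, apply the proof of Theorem \ref{thm:critical}(ii) on the axis, with $D=1$ and $\alpha=1/2$. Since $\|\hat f\|_N\le1$, every limit of the fit there is a square integrable polynomial, and hence a constant. So no sequence of levels makes all least squares fits consistent. The smaller feature spaces of Theorem \ref{thm:streams} avoid this obstruction.
\end{example}

\appendix
\section{Classical inequalities}
\begin{enumerate}
\item[(A1)] (Berbee \cite{Berbee}.) Every $\ell$-th term of a stationary sequence can be coupled to a term of an i.i.d.\ sequence with the same marginal law, so that each pair of terms differs with probability at most $\beta(\ell)$.
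\item[(A2)] Let the sample be i.i.d., and let $\mathcal G$ be as in Lemma \ref{lem:uniform}. Let $\Phi(x,y,u)$ be bounded by $1$ and $1$-Lipschitz in $u$. Then
\[
\E\sup_{g\in\mathcal G}\big|(P_N-P)\Phi(X,Y,[g(X)]_1)\big|\le C\sqrt{(v+\log J)/N}.
\]
This is the entropy integral bound for a union of VC-subgraph classes \cite[Sections 2.6 and 2.14]{vdVW}.
\item[(A3)] (Remez inequality, Brudnyi and Ganzburg \cite{BG}.) If $Q$ is a cube, $0\ne h\in\Pol_k$, $k\ge1$ and $\tau>0$, then
\[
\operatorname{Leb}\{x\in Q:|h(x)|\le\tau^k\sup\nolimits_Q|h|\}\le4D\tau\operatorname{Leb}(Q).
\]
\item[(A4)] (Chebyshev and Bernstein \cite{DL}.) For $h\in\Pol_k$ and $|x|\ge R$, we have $|h(x)|\le(2|x|/R)^k\sup_{Q_R}|h|$. In one variable, $|h'(x)|\le k(R^2-x^2)^{-1/2}\sup_{Q_R}|h|$ for $|x|<R$.
\item[(A5)] (Jackson \cite{DL}, applied in each variable.) A $1$-Lipschitz function on $Q_R$ is uniformly within $C_DR/k$ of an element of $\Pol_k$.
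\end{enumerate}

\end{document}
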